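\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Identification in the Dynamic\\
Schmidt-Strauss Model with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Honor\'e, Hu, Kyriazidou and Weidner (2023) found by computer that
the dependence parameter $\rho$ in a dynamic Schmidt-Strauss model with fixed
effects can be recovered from moment conditions, although it drops out of the
conditional likelihood. This paper gives a short proof by hand. The model is
a multinomial logit whose alternative-specific effects satisfy one quadratic
equation, and Cramer's rule turns that equation into a moment condition. The
condition is linear in $\exp(\rho)$ with a slope that is never zero, so it
identifies $\rho$ at every parameter value. One argument covers restricted
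and unrestricted fixed effects. The six explicit moment conditions of the
original paper follow from two one-line identities. A separate section proves
formulas, valid for all panel lengths, for the total number of moment
conditions and the number that depend on $\rho$.
\end{abstract}

\section{Introduction}

Much of the literature on dynamic logit models for short panels is about
removing the fixed effects. The older method is to condition on a sufficient
statistic, as in Chamberlain (1985) and Magnac (2000). A newer one is to look
for moment conditions that hold for every value of the fixed effects.
Bonhomme (2012) formulated this idea in general, and Kitazawa (2022) and
Honor\'e and Weidner (2025) carried it out for the binary logit.

Both methods have been applied to the model of Schmidt and Strauss (1975), in
which a parameter $\rho$ measures the dependence between two binary outcomes.
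Honor\'e and Kyriazidou (2019) identified the coefficients on the lagged
outcomes by conditioning. Honor\'e, Hu, Kyriazidou and Weidner (2023),
henceforth HHKW, showed that conditioning removes $\rho$ however long the
panel is. Their main finding is that moment conditions recover it. This takes
three periods after the initial one if the two outcomes share a fixed effect,
and four if they do not. The evidence is a numerical count of moment
conditions and, in the first case, six explicit conditions whose thirty
coefficients were derived in Mathematica. Identification is inferred from
linearity in $\exp(\rho)$, but the slope is not shown to be nonzero.

This paper proves these results without computation. The parameter $\rho$
enters the model only through an equation
$a_{00}a_{11}=\exp(\rho)\,a_{10}a_{01}$ among the exponentiated effects of
the four possible outcomes. Cramer's rule shows that the two products,
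multiplied by one and the same positive weight, are conditional expectations
of known functions of the data. Hence $\exp(\rho)$ is a ratio of two moments.
The argument takes about a page.

The closest analytic work concerns related models. Dobronyi, Gu, Kim and
Russell (2026) obtain moment conditions as linear relations among polynomials
in the exponentiated fixed effect, a viewpoint I use in the Appendix. Dano
(2023) uses partial fractions to express transition probabilities as
expectations and to count moment conditions. The first step of Section 4 and
the count in Section 5 are in that spirit. Dano, Honor\'e and Weidner (2026)
construct moment conditions for the dynamic multinomial logit. These hold for
arbitrary alternative-specific effects, so they carry no information on
$\rho$. The linear algebra used below is classical, and is familiar from the
cofactor formula for the stationary distribution of a Markov chain. I am not
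aware of an earlier analytic derivation of the moment conditions for $\rho$.

Section 2 presents the model and states the result. Section 3 treats the
conditional likelihood, and Section 4 identifies $\rho$. Section 5, which is
not needed for the main result, counts the moment conditions. Section 6
concludes. The Appendix derives the six conditions of HHKW.

\section{The Dynamic Schmidt-Strauss Model with Fixed Effects}

The outcome $y_t=(y_{1,t},y_{2,t})$ is observed for $t=0,\dots,T$ and takes
one of the four states $00,10,01,11$. Let $x$ collect the strictly exogenous
covariates and $\alpha$ the fixed effects. The joint distribution of
$(y_0,x,\alpha)$ is arbitrary. Given $x$ and $\alpha$, the outcomes form a
Markov chain with
\begin{equation}\label{model}
\Pr(y_t=c\mid y_{t-1}=s,x,\alpha)=\frac{w_t(s,c)\,a_c}{L_{t,s}(a)},
\qquad L_{t,s}(a)=\sum_{c'} w_t(s,c')\,a_{c'},
\end{equation}
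where
\begin{align*}
w_t(s,c)&=\exp\bigl(c_1(x_{1,t}'\beta_1+\gamma_{11}s_1+\gamma_{12}s_2)
 +c_2(x_{2,t}'\beta_2+\gamma_{21}s_1+\gamma_{22}s_2+\kappa)\bigr),\\
a_c&=\exp(c_1\alpha_1+c_2\alpha_2+c_1c_2\rho).
\end{align*}

In the \emph{unrestricted} model, $\alpha_1$ and $\alpha_2$ are free and
$\kappa=0$. In the \emph{restricted} model, $\alpha_1=\alpha_2=\alpha$, so
the two intercepts differ by the common parameter $\kappa$. There $a_{10}$
and $a_{01}$ are treated as a single variable, and the states $10$ and $01$
are said to have the same \emph{type}. Otherwise each state is its own type.
The number of types is thus
\[
d=3\ \text{ in the restricted model},\qquad
d=4\ \text{ in the unrestricted model},
\]
and each $L_{t,s}$ is a linear form in $d$ variables. Its coefficients are
positive and involve neither $\alpha$ nor $\rho$. In both models,
\begin{equation}\label{quad}
a_{00}\,a_{11}=P\,a_{10}\,a_{01},\qquad P=\exp(\rho).
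\end{equation}

Put $\omega(y)=\prod_{t}w_t(y_{t-1},y_t)$ and define the \emph{ratios}
$r_{t,s}=a_s/L_{t+1,s}(a)$ for $t=1,\dots,T-1$. Multiplying the transition
probabilities gives
\begin{equation}\label{path}
\Pr(y_1,\dots,y_T\mid y_0,x,\alpha)
=\frac{\omega(y)}{L_{1,y_0}(a)}\;r_{1,y_1}\cdots r_{T-1,y_{T-1}}\;a_{y_T}.
\end{equation}
Without covariates, the time subscripts on $w$, $L$ and $r$ can be dropped.

HHKW state their results in running text. The following theorem collects
them.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose there are no covariates. For every $T$, conditioning on
$y_0$, on the number of visits to each state in periods $1,\dots,T-1$, and on
the type of $y_T$ eliminates both $\alpha$ and $\rho$. If $T\ge3$, the
conditional likelihood identifies the $\gamma$'s and $\kappa$.

\item[(ii)] Let $T\ge d$, with or without covariates. There are functions
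$\varphi_0$ and $\varphi_1$ of the data and of $(\beta,\gamma,\kappa)$ such
that, for all parameter values and all $(y_0,x,\alpha)$,
\[
E[\varphi_1-\exp(\rho)\,\varphi_0\mid y_0,x,\alpha]=0,
\qquad E[\varphi_0\mid y_0,x,\alpha]>0.
\]
Hence $\rho$ is identified whenever $(\beta,\gamma,\kappa)$ is. Without
covariates, all common parameters are therefore identified if $T\ge3$ in the
restricted model, and if $T\ge4$ in the unrestricted model.

\item[(iii)] Consider the restricted model with $T=3$ and no covariates, at
generic $(\gamma,\kappa)$. For each $y_0$ there are six linearly independent
moment conditions that depend on $\rho$, are linear in $\exp(\rho)$, and each
use only five of the 64 sequences.
\end{enumerate}
\end{theorem}

Here ``generic'' means outside the zero set of a nonzero analytic function.
The exact condition for (iii) is given in the Appendix. Parts (i) and (ii)
have no exceptional parameter values.

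\section{Conditional Likelihood}

The argument for part (i) is that of Honor\'e and Kyriazidou (2019) and HHKW,
and is included for completeness. Without covariates, every factor in
\eqref{path} other than $\omega(y)$ depends on the sequence only through the
statistic in (i). Two sequences with the same statistic therefore have
probabilities in the ratio of their $\omega$'s, and this remains true after
integrating out $\alpha$. Since $\omega$ involves neither $\alpha$ nor
$\rho$, neither does the conditional likelihood.\footnote{Generically no
coarser statistic is sufficient. As polynomials in the exponentiated fixed
effects, the four $L_s$ are then pairwise coprime, as one sees at $\rho=0$,
where $L_s=(1+w(s,10)e^{\alpha_1})(1+w(s,01)e^{\alpha_2})$. By unique
factorization, a ratio of two probabilities \eqref{path} is free of $\alpha$
only if the visit counts agree, and then the types of $y_T$ must agree too.}

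For $T\ge3$, let $R(s,c)$ be the ratio of the probabilities of two sequences
that start with $(y_1,y_2,y_3)=(00,s,c)$ and $(s,00,c)$ and agree afterwards.
They have the same statistic, so
\[
R(s,c)=\frac{w(00,s)\,w(s,c)}{w(y_0,s)\,w(00,c)},\qquad
\frac{R(s,c)}{R(s,00)}=\exp\Bigl(\sum_{k,l}\gamma_{kl}\,c_k s_l\Bigr).
\]
Taking $s,c\in\{10,01\}$ gives the four $\gamma$'s. In the restricted model,
two sequences that end in $(00,01)$ and $(00,10)$ and agree before have the
same statistic and probability ratio $\exp(\kappa)$. This proves part
(i).\footnote{With covariates, the same comparisons apply on the event that
the covariates of periods 2 and 3 are equal, as in Honor\'e and Kyriazidou
(2000). Then $R(s,00)$ also reveals $(x_{k,2}-x_{k,1})'\beta_k$. So
$(\beta,\gamma,\kappa)$ is identified if this event has positive probability
and each $x_{k,2}-x_{k,1}$ has full rank on it.}

\section{Moment Conditions}

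\subsection{A Moment Condition for $\rho$}\label{core}

Call a function $f(a)$ \emph{attainable} if there is a function $\varphi$ of
the data and of $(\beta,\gamma,\kappa)$ such that
\[
E[\varphi\mid y_0,x,\alpha]=f(a)/L_{1,y_0}(a)
\qquad\text{for all $\alpha$ and $\rho$}.
\]
The attainable functions form a linear space. By \eqref{path}, it contains
every product of one ratio from each period and a linear form in $a$: use the
indicators of the sequences divided by their $\omega$'s. Now observe that
\begin{equation}\label{key}
a_s=r_{t,s}\,L_{t+1,s}(a).
\end{equation}
If a product $\mu$ of ratios has none from period $t$, then
$\mu\,a_s=(\mu\,r_{t,s})\,L_{t+1,s}$, which is a product with one more ratio
times a linear form. Downward induction on the number of ratios gives:
\begin{equation}\label{star}
\parbox{0.82\textwidth}{\emph{Any product of ratios, at most one from each
period, times any linear form in $a$, is attainable.}}
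\end{equation}

Choose states $c^1,\dots,c^d$, one of each type, and write $b_i=a_{c^i}$.
Since $T\ge d$, the ratios $r_i=r_{i,c^i}$ exist for $i=1,\dots,d-1$. For
these ratios, \eqref{key} reads
\begin{equation}\label{system}
b_i=r_i\sum_{j=1}^{d}W_{ij}\,b_j,\qquad i=1,\dots,d-1,
\end{equation}
where the $W_{ij}>0$ are the coefficients of $L_{i+1,c^i}$.

Regard \eqref{system} as a linear system for the unknowns
$b_1/b_d,\dots,b_{d-1}/b_d$. Its matrix is $I-K$, with
$K=(r_iW_{ij})_{i,j<d}$, and $r_i$ occurs only in equation $i$. Let
$\Delta=\det(I-K)$. Cramer's rule gives, for every state $c$,
\[
\Delta\,a_c/b_d=C_c(r_1,\dots,r_{d-1}),
\]
where $C_c$ is a polynomial of degree at most one in each $r_i$, with
coefficients that depend only on $W$. (For $a_c=b_d$, it is $\Delta$ itself.)
So by \eqref{star}, the two functions
\[
C_{00}\,a_{11}=\frac{\Delta}{b_d}\,a_{00}a_{11}
\qquad\text{and}\qquad
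C_{10}\,a_{01}=\frac{\Delta}{b_d}\,a_{10}a_{01}
\]
are attainable, say by $\varphi_1$ and $\varphi_0$. By \eqref{quad}, the
first function is $P$ times the second. This is the moment condition in (ii).

It remains to see that $\Delta>0$. The matrix $(K_{ij}b_j/b_i)$ is similar to
$K$ and has positive entries. By \eqref{system}, its row sums are
$1-r_iW_{id}b_d/b_i<1$. All eigenvalues of the real matrix $K$ therefore have
modulus below one, so $\Delta>0$. Thus $E[\varphi_0\mid y_0,x,\alpha]>0$, and
integrating out $\alpha$ gives
\[
\exp(\rho)=\frac{E[\varphi_1\mid y_0,x]}{E[\varphi_0\mid y_0,x]}.
\]
This proves part (ii).

\subsection{Illustration}

In the restricted model without covariates, write
\[
L_s=a_{00}+\sigma_s a_{10}+\pi_s a_{11},\qquad
\sigma_s=w(s,10)+w(s,01),\qquad \pi_s=w(s,11).
\]
For $(c^1,c^2,c^3)=(00,10,11)$, the system \eqref{system} has two equations,
and
\[
C_{00}=\pi_{00}r_1+(\sigma_{00}\pi_{10}-\sigma_{10}\pi_{00})r_1r_2,\qquad
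C_{10}=\pi_{10}r_2+(\pi_{00}-\pi_{10})r_1r_2 .
\]
Let $q(\cdot)$ be the probability, given $y_0$, that $y_1,y_2,\dots$ begins
with the listed states, divided by the product of the corresponding $w$'s.
Applying \eqref{path} with two and three periods gives the closed form
\[
\exp(\rho)=
\frac{\pi_{00}\,q(00,11)+(\sigma_{00}\pi_{10}-\sigma_{10}\pi_{00})\,q(00,10,11)}
     {\pi_{10}\,q(10,10)+(\pi_{00}-\pi_{10})\,q(00,10,10)} ,
\]
whose denominator is always positive. When the $\gamma$'s are zero, this
reduces to $q(00,11)/q(10,10)$, in line with the two-period result of
Honor\'e and Kyriazidou (2019) for the static model.

\section{The Number of Moment Conditions}

\subsection{Counting}

Fix $y_0$, $x$, the parameters, and $T\ge2$. Let $n_{\mathrm{tot}}$ be the
dimension of the space of functions of $(y_1,\dots,y_T)$ that have
conditional mean zero for every $\alpha$. Let $n_\rho$ be the codimension in
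that space of the functions that have this property for every $\rho$. HHKW
report these numbers for $T=3,4,5$ from numerical calculations.

Call a product of ratios as in \eqref{star} a \emph{monomial}. Without
covariates, $r_{t,s}$ is the same ratio for all $t$. The \emph{degree} of a
monomial is its number of factors, and its \emph{rank} is its number of
distinct factors. The number of monomials of rank $k$ is
\[
N_k=4^k\binom{T-1}{k}\ \text{ with covariates},\qquad
N_k=\binom4k\binom{T-1}{k}\ \text{ without}.
\]
Regard $a$ as $d$ free variables and put $Q=a_{00}a_{11}-Pa_{10}a_{01}$. The
\emph{denominators} are the forms $L$ that appear in the ratios. There are
$4(T-1)$ of them with covariates and four without. Assume:
\begin{itemize}
\item[(G)] Any $d$ forms chosen among the denominators and the coordinates of
$a$ are linearly independent, and $Q$ is not identically zero on any line
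where $d-1$ denominators vanish.
\end{itemize}

This holds for generic parameters and indices $x_{k,t}'\beta_k$. The first
requirement says that all minors of the coefficient matrix of the
denominators are nonzero. One can choose the rows to be $(1,u,u^2,u^3)$ if
$d=4$, or $(1,2u,u^2)$ if $d=3$, with distinct $u>0$. All minors are then
nonzero by Descartes' rule of signs. Given the first requirement, no
coordinate vanishes on the lines in the second, so the second excludes only
finitely many $\rho$.

\begin{theorem}\label{count}
Under (G), $\ n_{\mathrm{tot}}=4^T-\sum_{k=0}^{d-2}(d-k)N_k\ $ and
$\ n_\rho=N_{d-1}$.
\end{theorem}

\begin{proof}
Let $V$ be the space of attainable functions. These are rational and
homogeneous of degree one. Let $V_Q$ consist of those that vanish for all
$\alpha$ at the given $\rho$. Equivalently, their numerators are divisible by
$Q$, because $Q$ is irreducible and $a$ ranges, up to scale, over an open
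piece of $\{Q=0\}$. The map from $\varphi$ to $f$ is onto $V$, so
\[
n_\rho=\dim V_Q,\qquad n_{\mathrm{tot}}=4^T-\dim V+\dim V_Q .
\]

\emph{Step 1.} For a monomial $\mu$ of rank $k$, let $Z_\mu$ be the subspace
on which its denominators vanish. In the space of linear forms, fix a
complement $U_\mu$ to their span. It has dimension $\max(d-k,0)$, and its
nonzero elements are nonzero on $Z_\mu$. By \eqref{key}, multiplying $\mu$ by
one of its denominators gives a monomial of lower degree times a coordinate.
By \eqref{star} and induction on the degree, $V$ therefore consists of the
sums
\begin{equation}\label{normal}
f=\sum_\mu \mu\,\ell_\mu,\qquad \ell_\mu\in U_\mu .
\end{equation}

\emph{Step 2.} Suppose that some $\ell_\mu\neq0$, and take such a $\mu$ of
maximal degree $n$. Let $k\le d-1$ be its rank. I claim that $f\ne0$, and
that $f\notin V_Q$ if $k\le d-2$.

Use the $k$ denominators $\lambda$ of $\mu$, together with coordinates on
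$Z_\mu$, as variables, and expand $f$ as a Laurent series in $\lambda$. The
other denominators are nonzero on $Z_\mu$, so their inverses are power
series. No term has degree below $-n$. The Laurent monomial given by the
denominator of $\mu$ arises only from $\mu\ell_\mu$. Its coefficient is
$\ell_\mu$ times a product of coordinates, restricted to $Z_\mu$, and is
nonzero. So $f\neq0$.

Now let $k\le d-2$, and let $H$ be a coordinate or a denominator not among
the $\lambda$. The subspace $Z_\mu\cap\{H=0\}$ contains a line defined by $H$
and $d-2$ other forms that are denominators. On this line $Q\ne0$. This is
part of (G) if $H$ is a denominator, and otherwise it holds because exactly
one coordinate vanishes there. Hence, on $Z_\mu$, the form $Q$ is nonzero and
coprime to every such $H$. If $f\in V_Q$, write $f=Qg$ and compare the terms
of lowest degree in $\lambda$. This shows that, on $Z_\mu$, $Q$ divides
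$\ell_\mu$ times a product of such forms $H$. Then the quadratic $Q$ divides
the nonzero linear form $\ell_\mu$, which is impossible.

The claim shows that \eqref{normal} is unique, and that $V_Q$ meets the span
of the terms of rank at most $d-2$ only in zero. Thus
\[
\dim V=\sum_{k=0}^{d-1}(d-k)N_k,\qquad \dim V_Q\le N_{d-1}.
\]

\emph{Step 3.} Write a monomial of rank $d-1$ as $\mu=\nu\,r_1\cdots r_{d-1}$,
where the $r_i$ are its distinct ratios. The equations \eqref{key} for these
ratios form a $(d-1)\times d$ homogeneous linear system solved by $a$. Its
vector $C$ of signed maximal minors is therefore proportional to $a$, so
\[
\nu\,(C_{00}\,a_{11}-P\,C_{10}\,a_{01})\in V_Q .
\]
The only term of top degree is $\mu\,(z_{00}a_{11}-Pz_{10}a_{01})$, where $z$
spans the line $Z_\mu$. The linear form in parentheses equals $Q(z)\neq0$ at
$a=z$. In \eqref{normal}, this function therefore has $\ell_\mu\ne0$, and all
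its other terms have lower degree. These $N_{d-1}$ functions are thus
linearly independent, so $\dim V_Q=N_{d-1}$.
\end{proof}

Table \ref{tab:count} evaluates the formulas. All 24 numbers agree with Table
9 of HHKW.\footnote{In the unrestricted model with covariates, the proof also
gives $4^T-\dim V=4^T-\binom{4T}{3}+40(T-1)^2$. This is the count that Dano,
Honor\'e and Weidner (2026) conjecture for a logit with four alternatives.}

\begin{table}[ht]
\caption{The Number of Moment Conditions}\label{tab:count}
\centering\small
\begin{tabular}{llccccc}
\hline
Covariates & Effects & $4^T-n_{\mathrm{tot}}$ & $n_\rho$
 & $T=3$ & $T=4$ & $T=5$\\ \hline
no & unrestricted & $6T^2-6T+4$ & $4\binom{T-1}{3}$ & 24/0 & 180/4 & 900/16\\[2pt]
no & restricted & $8T-5$ & $6\binom{T-1}{2}$ & 45/6 & 229/18 & 989/36\\[2pt]
yes & unrestricted & $16T^2-36T+24$ & $64\binom{T-1}{3}$ & 4/0 & 120/64 & 780/256\\[2pt]
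yes & restricted & $8T-5$ & $16\binom{T-1}{2}$ & 45/16 & 229/48 & 989/96\\ \hline
\end{tabular}

\smallskip
{\footnotesize The last three columns show $n_{\mathrm{tot}}/n_\rho$.}
\end{table}

\subsection{Three Periods with Unrestricted Fixed Effects}

HHKW expect $\rho$ not to be identified in general in the unrestricted model
with $T=3$. Theorem \ref{count} confirms this. Suppose that there are no
covariates, that (G) holds, and that $\alpha$ has full support given each
$y_0$. Let $p(\alpha,\rho)$ be the vector of sequence probabilities given
$y_0$, and let $S$ be its span as $\alpha$ varies. Since $n_\rho=0$, the
space $S$ contains $p(\alpha,\rho')$ for all $\alpha$ and $\rho'$.

The observed probability vector is interior, relative to $S$, to the convex
cone generated by the $p(\alpha,\rho)$. Otherwise a nonzero linear functional
on $S$ would be nonnegative on all of them and have mean zero, contradicting
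full support. The observed vector is therefore a strictly positive
combination of finitely many $p(\alpha^j,\rho)$ that span $S$. For $\rho'$
near $\rho$, it remains a positive combination of the $p(\alpha^j,\rho')$.
The weights sum to one because all the vectors are probability vectors. So
every $\rho'$ near $\rho$ is observationally equivalent to $\rho$.

\section{Conclusion}

The dependence parameter of the dynamic Schmidt-Strauss model is the
coefficient in a quadratic equation among $d$ exponentiated effects. With $d$
periods after the initial one, Cramer's rule converts that equation into a
moment condition with nonzero slope. This explains why three periods suffice
with a shared fixed effect and four with separate ones, and it gives
identification at every parameter value. HHKW also tabulate how many moment
conditions involve no parameter at all. That count plays no role in
identification and is not treated here.

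\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bonhomme, S. (2012): ``Functional Differencing,'' \emph{Econometrica}, 80,
1337--1385.

Chamberlain, G. (1985): ``Heterogeneity, Omitted Variable Bias, and Duration
Dependence,'' in \emph{Longitudinal Analysis of Labor Market Data}, Cambridge
University Press.

Dano, K. (2023): ``Transition Probabilities and Moment Restrictions in
Dynamic Fixed Effects Logit Models,'' arXiv:2303.00083.

Dano, K., B. E. Honor\'e and M. Weidner (2026): ``Dynamic Panel Multinomial
Logit Models,'' arXiv:2610.17104.

Dobronyi, C., J. Gu, K. Kim and T. M. Russell (2026): ``Identification of
Dynamic Panel Logit Models with Fixed Effects,'' arXiv:2104.04590 (first
version 2021).

Honor\'e, B. E., L. Hu, E. Kyriazidou and M. Weidner (2023): ``Simultaneity
in Binary Outcome Models with an Application to Employment for Couples,''
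\emph{Empirical Economics}; arXiv:2207.07343.

Honor\'e, B. E. and E. Kyriazidou (2000): ``Panel Data Discrete Choice Models
with Lagged Dependent Variables,'' \emph{Econometrica}, 68, 839--874.

Honor\'e, B. E. and E. Kyriazidou (2019): ``Panel Vector Autoregressions with
Binary Data,'' in \emph{Panel Data Econometrics: Theory}, Academic Press,
197--223.

Honor\'e, B. E. and M. Weidner (2025): ``Moment Conditions for Dynamic Panel
Logit Models with Fixed Effects,'' \emph{Review of Economic Studies};
arXiv:2005.05942.

Kitazawa, Y. (2022): ``Transformations and Moment Conditions for Dynamic
Fixed Effects Logit Models,'' \emph{Journal of Econometrics}, 229, 350--362.

Magnac, T. (2000): ``Subsidised Training and Youth Employment: Distinguishing
Unobserved Heterogeneity from State Dependence in Labour Market Histories,''
\emph{Economic Journal}, 110, 805--837.

Schmidt, P. and R. P. Strauss (1975): ``Estimation of Models with Jointly
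Dependent Qualitative Variables: A Simultaneous Logit Approach,''
\emph{Econometrica}, 43, 745--755.
\endgroup

\section*{Appendix: The Six Moment Conditions}

This Appendix proves part (iii) of Theorem \ref{main}. Label the states
$00,10,01,11$ by $0,1,2,3$ and put $A=\exp(\alpha)$. Then
\[
(a_0,a_1,a_2,a_3)=(1,A,A,PA^2),\qquad L_s=1+\sigma_sA+\pi_sPA^2 .
\]
Assume that $\pi_1\neq\pi_2$ and that any three of the vectors
$(1,\sigma_s,\pi_s)$ are linearly independent. This is generic, since it
holds when $w(s,10)=w(s,01)$ takes four distinct values.

Fix three distinct states $i,j,k$, and let
$h=a_ia_ja_k/(L_{y_0}L_iL_jL_k)>0$, which is symmetric in them. By
\eqref{path}, the indicator of $(y_1,y_2,y_3)=(i,j,c)$, divided by its
$\omega$, has conditional mean $h\cdot(a_c/a_k)L_k$. Say that the sequence
$ijc$ \emph{represents} $(a_c/a_k)L_k$. Any linear relation among functions
represented within one triple of states is then a moment condition. Table
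\ref{tab:six} lists the sequences used by HHKW and the functions they
represent.

\begin{table}[ht]
\caption{The Sequences in the Six Moment Conditions}\label{tab:six}
\centering\small
\begin{tabular}{cllcl}
\hline
No. & Sequences & Functions represented & Identity & Slope divided by $h$\\ \hline
1 & $230,031,023,030,021$ & $L_0,L_2,L_3,\ L_2/A,\ L_3/(PA)$ & (A1)
  & $-(1+\sigma_3A+\pi_2PA^2)/(PA)$\\
2 & $320,032,203,300,201$ & $L_0,L_2,L_3,\ L_2/A,\ L_3/(PA)$ & (A1)
  & $-(1+\sigma_3A+\pi_2PA^2)/(PA)$\\
3 & $322,131,213,233,133$ & $L_1,L_2,L_3,\ PAL_1,\ PAL_2$ & (A2)
  & $(\pi_1-\pi_2)A$\\
4 & $310,302,103,312,303$ & $L_0,L_1,L_3,\ AL_0,\ PAL_1$ & (A2)
  & $A(\pi_0+\pi_1(L_0-1))$\\
5 & $210,022,012,020,010$ & $L_0,L_1,L_2,\ L_1/A,\ L_2/A$ & (A1)
  & $(\pi_2-\pi_1)A$\\
6 & $120,202,011,212,013$ & $L_0,L_1,L_2,\ AL_0,\ PAL_2$ & (A2)
  & $A(\pi_0+\pi_2(L_0-1))$\\ \hline
\end{tabular}
\end{table}

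In each row, let $m$ and $n$ be the subscripts of the last two functions, in
that order, and use the indicated identity:
\begin{align}
L_m/A-L_n/A&=(\sigma_m-\sigma_n)\cdot 1+P(\pi_m-\pi_n)\cdot A,\tag{A1}\\
\pi_n\,PAL_m-\pi_m\,PAL_n
 &=P(\pi_n-\pi_m)\cdot A+(\pi_n\sigma_m-\pi_m\sigma_n)\cdot PA^2.\tag{A2}
\end{align}
Both are immediate from the formula for $L_s$. The left side is a combination
of the last two functions in the row, with coefficients that are free of $P$
or proportional to it. On the right side, $1$, $A$ and $PA^2$ are
combinations of the first three functions with coefficients free of $P$, by
the independence assumption. The left side minus the right side is therefore
a moment condition on five sequences that is linear in $P$.

The last column of the table gives the conditional mean of the coefficient of
$P$, read off from (A1) or (A2). For example, in row 4 it is $h$ times
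$\pi_1AL_0-(\pi_1-\pi_0)A$. In every row it is nonzero and has a sign that
does not vary with $A$, so each condition depends on $\rho$. The thirty
sequences are distinct, so the six conditions are linearly independent. This
proves part (iii).

In each row, the first three functions span the polynomials in $A$ of degree
at most two, and the fourth is not such a polynomial. A moment condition on
those five sequences is therefore unique up to scale, so these are the
conditions of HHKW. Once the determinant of the three vectors
$(1,\sigma_s,\pi_s)$ is cleared from the denominators, they remain valid at
all parameter values by continuity. Finally, rows 1 and 2 express the same
identity, so they differ only by restrictions already contained in the
conditional likelihood. A set of six that is independent modulo all the
conditions free of $\rho$ is given by Step 3 in the proof of Theorem
\ref{count}, with one condition for each pair of states.

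\end{document}
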